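# Multi-period Vertex Cover: a Better Reduction and an Asymptotically Tight Error Term on Chordal Graphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-period Vertex Cover, Fuel Management, Chordal Graphs, Planar Graphs, Polynomial Approximation, Hardness of Approximation.

**Abstract:** In the multi-period vertex cover problem $ZFTS$, the cells of a landscape must be treated so that no two adjacent cells are old together during $T$ periods. We consider constant treatment costs. Let $o$ be the largest old-vegetation threshold, $a$ the largest initial age and $\ell<T$ the longest time a cell initially remains young. Demange and Tanasescu showed that a $\rho$-approximation for MIN WEIGHTED VERTEX COVER on a hereditary class yields the ratio $\rho(1+\frac{a+\ell}{T-\ell})$, where $o\le a+\ell\le 2o$. We replace $a+\ell$ by $o$ on bipartite and chordal graphs ($\rho=1$) and on planar graphs ($\rho=1+\varepsilon$). On an arbitrary hereditary class we replace it by $\min\{a+\ell,9o/8\}$, and by $o$ if $\ell\le o/2$. On chordal graphs with $T\ge ko$, $k\ge2$, our ratio is at most $1+1/(k-1)$. We prove that achieving $1+(1-\varepsilon)/k$ is NP-hard there for all large $k$, the thresholds being part of the input. In the same setting, planar graphs admit no approximation scheme unless P = NP.

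## 1 INTRODUCTION

The spread of wildfires can be limited by burning or harvesting selected cells of a landscape. Vegetation grows back at a speed that depends on its type, so these treatments have to be planned over many periods. This is usually done by mixed integer programming (see, e.g., (Minas et al., 2014; Della Croce et al., 2022)). The latter paper also shows that the version with a budget for each period has no finite approximation ratio, even on paths, unless P = NP.

A graph approach was proposed in (Demange and Tanasescu, 2016) for *minimum Zero Risk Fuel Treatment Scheduling* ($ZFTS$), where two adjacent cells may never be old together and the total cost is minimised. The main result of that paper, its Proposition 4, concerns constant treatment costs and a hereditary class on which MIN WEIGHTED VERTEX COVER can be approximated within $\rho$. For $T>\ell$ it gives the ratio

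$$\frac{T+a}{T-\ell}\,\rho=\Big(1+\frac{a+\ell}{T-\ell}\Big)\rho. \tag{1}$$

To our knowledge, this is still the best guarantee for several vegetation types. Two losses add up in it. The term $a$ comes from rounding the number of treatments to an integer. The term $\ell$ comes from the first periods, in which some edges need no covering. Each can be as large as the largest threshold $o$.

In this work we show that the two losses need not be added. We use a second vertex cover for an initial segment of the horizon, and we average over the length of this segment. For constant costs and $T>\ell$, this replaces $a+\ell$ by $o$ on bipartite, chordal and planar graphs, the three classes to which (1) was applied. Under the sole hypothesis of (1), it replaces $a+\ell$ by at most $\min\{a+\ell,9o/8\}$, and by $o$ if $\ell\le o/2$ (Proposition 3).

We then show that, unless P = NP, $o$ cannot be replaced by $(1-\varepsilon)o$ on chordal graphs (Proposition 4), and that an error of order $o/T$ is unavoidable on planar graphs (Proposition 5). Both reductions use an unbounded number of vegetation types. For short horizons, we note that a standard rounding gives the ratio 2 on all graphs (Proposition 1).

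## 2 THE MODEL

We write $[x,y]$ for the set of integers from $x$ to $y$, and $x_+=\max\{x,0\}$. An instance consists of:

- a graph $G=(I,E)$ whose vertices are called *cells*;
- a number $T\ge1$ of periods, written in unary since a schedule lists the treatments of each period;
- for each cell $i$, an integer threshold $o_i\ge1$, an initial age $a_i\in[0,o_i]$ and a cost $c_i\ge0$ per treatment.

Costs are thus constant in time; only Proposition 1 allows more. Cell $i$ is initially young for $r_i=o_i-a_i$ periods. We put

$$o=\max_i o_i,\qquad a=\max_i a_i,\qquad \ell=\max_i r_i,$$

so that $\ell\le o\le a+\ell\le 2o$.

A treatment of $i$ at period $s\in[1,T]$ *protects* $i$ during $[s,s+o_i-1]$, an interval that may extend past $T$. Cell $i$ is *old* at period $t$ if $t>r_i$ and $i$ is not protected at $t$. This is the convention used in the proof of (1). If a treatment is instead taken to protect for $o_i+1$ periods, it suffices to increase $o_i$ and $a_i$ by one.

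A schedule is *feasible* if no two adjacent cells are old at the same period of $[1,T]$. Let $G^t$ be the subgraph induced by $\{i: r_i<t\}$. Feasibility means that, for every $t\in[1,T]$, the cells protected at $t$ cover the edges of $G^t$. Note that $G^t=G$ for $t>\ell$.

We denote by $\beta$ the minimum cost of a feasible schedule. As in (Demange and Tanasescu, 2016), we use the weights $\omega_i=c_i/o_i$, and we denote by $\tau$ the minimum $\omega$-weight of a vertex cover of $G$.

### 2.1 Some Graph Notions

A class is *hereditary* if it is closed under taking induced subgraphs. A graph is *chordal* if it has no induced cycle of length at least four. It is *split* if its vertices can be partitioned into a clique and a stable set. Split graphs are chordal.

An *extension* of a graph $H$ is obtained by choosing a stable set $J$ of $H$ and adding, for each $j\in J$, a new vertex $j'$ adjacent to some of the neighbours of $j$ in $H$. An extension is always given together with $H$ and the map $j\mapsto j'$. Every graph is an extension of itself.

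## 3 A TWO-COVER APPROACH FOR $ZFTS$

Proposition 1 deals with arbitrary horizons and Proposition 2 with vertex covers of extensions. Both use standard techniques. Our main result is Proposition 3.

**Proposition 1.** *$ZFTS$ can be approximated in polynomial time within 2, for every graph and every $T$, even if the cost $c_i(s)\ge 0$ of a treatment depends on its period $s$.*

*Proof.* We apply the rounding devised for rectangle stabbing in (Gaur et al., 2002) to covering constraints like those of (Della Croce et al., 2022). For variables $x_{i,s}\ge0$, $s\in[1,T]$, let $y_i(t)$ be the sum of the $x_{i,s}$ with $t-o_i<s\le t$. Minimise $\sum c_i(s)x_{i,s}$ subject to $y_i(t)+y_j(t)\ge1$ for every $t\in[1,T]$ and every edge $ij$ of $G^t$. The optimal value is at most $\beta$.

For an optimal solution, let $R_i=\{t\in[1,T]: y_i(t)\ge1/2\}$. Protecting each $i$ during $R_i$ is feasible. The vector $(2x_{i,s})_s$ is a fractional solution to the problem of protecting $i$ during $R_i$. The matrix of this problem has consecutive ones in each row, so it is totally unimodular. Hence an integer solution of no greater cost can be found in polynomial time. Summing over $i$ gives at most $2\beta$. ☐

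For $T=1$ the problem contains MIN VERTEX COVER. So no smaller constant is possible on general graphs under the Unique Games Conjecture (Khot and Regev, 2008), or, by the preprint (OpenAI, 2026), unless P = NP.

**Proposition 2.** MIN WEIGHTED VERTEX COVER *is polynomial on extensions of bipartite graphs and on extensions of chordal graphs. It has a polynomial time approximation scheme on extensions of planar graphs.*

*Proof.* An extension of a bipartite graph is bipartite: put $j'$ on the side of $j$.

A chordal graph $H$ on $n$ vertices has a tree decomposition, computable in polynomial time, whose bags are cliques (Gavril, 1974). Adding $j'$ to every bag containing $j$ gives a tree decomposition of the extension. Since $J$ is stable, each bag is now a clique plus at most one vertex, and has at most $2(n+1)$ stable subsets. The usual dynamic programme, with one state per stable subset of a bag, finds a maximum weight stable set in polynomial time. Its complement is an optimal cover.

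For planar $H$ we follow (Baker, 1994). The vertices of $H$ can be divided into levels so that edges join equal or consecutive levels and any $m$ consecutive levels induce an $m$-outerplanar graph. Such a graph has treewidth less than $3m$ (Bodlaender, 1998). Put $j'$ in the level of $j$ and in the bags containing $j$. This at most doubles the size of the bags.

Fix an integer $\kappa\ge1$. For each $\sigma\in[0,\kappa-1]$, solve the problem exactly on each group of levels $[\sigma+m\kappa,\sigma+(m+1)\kappa]$, $m\in\mathbb Z$, and take the union. This is a vertex cover. Its weight exceeds that of a fixed optimal cover by at most the weight of the latter in the levels congruent to $\sigma$ modulo $\kappa$. The best $\sigma$ gives the ratio $1+1/\kappa$. ☐

### 3.1 The Schedules

Assume $T>\ell$, and let $C$ be a vertex cover of $G$. For $i\in C$, let $g_i\in[1,o_i]$ be congruent to $T$ modulo $o_i$. The *regular* treatments of $i$ are the $(T-g_i)/o_i$ consecutive treatments that protect it exactly during $[g_i+1,T]$. If $i$ also receives an *extra* treatment at period 1, it is protected throughout the horizon.

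Fix $\theta\in[0,\ell]$. We perform all regular treatments, and we give an extra treatment to every cell of

$$F_\theta=\{i\in C: g_i>\theta\}.$$

Let $b_\theta$ be the total cost of these treatments. The remaining conflicts lie in $[1,\theta]$ and concern the graph $H_\theta=G^\theta-F_\theta$. The graph $H_0$ is empty.

For $t>r_j$, let $n_j(t)=\lceil (t-r_j)/o_j\rceil$. This many treatments protect $j$ during $[r_j+1,t]$. We define two weighted graphs.

- In $H_\theta$, a cell $i\in C$ has weight $c_i$ and a cell $j\notin C$ has weight $c_jn_j(\theta)$.
- The graph $H_\theta^+$ is the extension of $H_\theta$ with a new vertex $j'$ for each of its cells $j\notin C$. These cells form a stable set. We join $j'$ to a neighbour $i$ of $j$ in $H_\theta$ if and only if
$$[\max\{r_i,r_j\}+1,\;g_i]\not\subseteq[\theta-o_j+1,\;\theta]. \tag{2}$$
In $H_\theta^+$, every original cell $i$ has weight $c_i$, and $j'$ has weight $c_j(n_j(\theta)-1)$.

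Thus $j'$ is joined to the neighbours for which a single treatment of $j$ ending at $\theta$ would not be enough.

**Lemma 1.** *From a vertex cover of weight $w$ of $H_\theta$ or of $H_\theta^+$, one obtains in polynomial time a feasible schedule of cost at most $b_\theta+w$.*

*Proof.* A cover of $H_\theta$ becomes a cover of $H_\theta^+$ of the same weight when we add $j'$ for each of its cells $j\notin C$. So let $K$ be a cover of $H_\theta^+$. We add the following treatments, whose cost is at most the weight of $K$.

- A cell of $K\cap C$ receives an extra treatment.
- A cell $j\in K\setminus C$ with $j'\in K$ receives $n_j(\theta)$ treatments protecting it during $[r_j+1,\theta]$.
- A cell $j\in K\setminus C$ with $j'\notin K$ is treated once, at period $\max\{1,\theta-o_j+1\}$.

Suppose that adjacent cells $i$ and $j$ are both old at $t$. We may assume $i\in C$. Then $i$ has no extra treatment, so $i\notin K$ and

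$$\max\{r_i,r_j\}<t\le g_i\le\theta.$$

Neither cell is in $F_\theta$, so $ij$ is an edge of $H_\theta$, and $j\in K$. Since $j$ is old at $t$, it falls in the third case above. As $K$ contains neither $i$ nor $j'$, relation (2) fails. Hence $t\in[\theta-o_j+1,\theta]$ and $j$ is protected at $t$, a contradiction. ☐

### 3.2 Comparison with an Optimal Schedule

Fix an optimal schedule $S^*$. For every integer $t\ge0$, let $P^t$ be the set of cells that it protects at $t$. Put

$$A_i=\{t\in[1,\ell]: i\in P^t\},\qquad e_i=|A_i|.$$

Call a cell $j$ *straddling* if $0<e_j<o_j$. The first treatment of such a cell takes place at some $s\le\ell$ and lasts beyond $\ell$. Therefore $A_j=[s,\ell]$, and $j$ is also protected during the $o_j-e_j$ periods that follow $\ell$.

The next lemma refines the cost-spreading bound of (Demange and Tanasescu, 2016).

**Lemma 2.** *For every real $h\ge0$,*

$$\sum_{i\in I}\omega_ie_i+\sum_{j\text{ straddling}}\omega_j\min\{h,o_j-e_j\}\;\le\;\beta-(T-\ell-h)\tau .$$

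*In particular, $(T-\ell)\tau\le\beta$.*

*Proof.* A treatment of $i$ costs $\omega_io_i$ and protects it for $o_i$ periods. Hence

$$\beta\ge\sum_i\omega_ie_i+\sum_{m\ge1}\omega(P^{\ell+m}).$$

Let $\lambda_m=\min\{h,m\}-\min\{h,m-1\}$, which lies between 0 and 1. The description of straddling cells gives

$$\sum_{m\ge1}\lambda_m\,\omega(P^{\ell+m})\ge\sum_{j\text{ straddling}}\omega_j\min\{h,o_j-e_j\}.$$

For $m\in[1,T-\ell]$, the set $P^{\ell+m}$ is a vertex cover of $G$. Since $\sum_m\lambda_m=h$, we get

$$\sum_{m\ge1}(1-\lambda_m)\,\omega(P^{\ell+m})\ge(T-\ell-h)\tau.$$

These three relations prove the inequality. The last claim follows by taking $h=0$. ☐

Protecting a cell $j$ up to period $t$ is expensive when $t$ is large and cheap when $t$ is small. The two effects compensate on average, including the rounding, unless $j$ is straddling. To state this, define

$$\Phi_j=\frac1o\sum_{t\in A_j,\ t>r_j}o_j\,n_j(t),\qquad h^*=\min\Big\{\frac{(2\ell-o)_+^2}{8o},\ a+\ell-o\Big\}.$$

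**Lemma 3.** *If $j$ is not straddling, then $\Phi_j\le e_j$. If $j$ is straddling, then $\Phi_j\le e_j+\min\{h^*,o_j-e_j\}$.*

*Proof.* The case $e_j=0$ is trivial. Write $p=o_j$ and $e=e_j$, and let $d\in[0,p-1]$ be the remainder of $o$ modulo $p$. Then $o-d$ is a positive multiple of $p$. Let $z$ be the number of elements of $A_j$ greater than $o-d$. We have $z\le e$, and $z\le d$ because $\ell\le o$.

The quantity $p\,n_j(t)\le p\lceil t/p\rceil$ is at most $o-d$ for $t\le o-d$, and at most $o-d+p$ for $t\le o$. Consequently

$$o(\Phi_j-e)\le zp-ed\le d(p-e). \tag{3}$$

If $e\ge p$, this gives $\Phi_j\le e$. If $e<p$, it gives $\Phi_j-e\le p-e$, and it remains to prove $\Phi_j-e\le h^*$.

If $z=0$, this follows from (3). Otherwise $z\le\ell-(o-d)$. Using also $z\le e$ and $p\le o-d$, we obtain

$$zp-ed\le z(p-d)\le z(o-2d)\le z(2\ell-o-2z)\le\frac{(2\ell-o)_+^2}{8}.$$

By (3), $\Phi_j-e$ is at most the first term in the definition of $h^*$. For the second term, note that $p\,n_j(t)\le t-r_j+p=t+a_j\le\ell+a$ for $t\le\ell$. Thus $\Phi_j-e\le e(a+\ell-o)/o\le a+\ell-o$. ☐

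### 3.3 The Main Result

**Proposition 3.** *Let $\mathcal C$ be a hereditary class of graphs. Consider $ZFTS$ on $\mathcal C$ with constant treatment costs, any number of vegetation types and $T>\ell$.*

1. *If* MIN WEIGHTED VERTEX COVER *can be approximated in polynomial time within $\rho$ on $\mathcal C$, then one can compute in polynomial time a feasible schedule of cost at most*
$$\rho\big(\beta+(o+h^*)\tau\big)\le\Big(1+\frac{o+h^*}{T-\ell}\Big)\rho\,\beta .$$
*Here $o+h^*\le\min\{a+\ell,\,9o/8\}$, and $h^*=0$ if $\ell\le o/2$.*

2. *If it can be approximated in polynomial time within $\rho$ on the extensions of the graphs of $\mathcal C$, then one can compute in polynomial time a feasible schedule of cost at most*
$$\rho(\beta+o\tau)\le\Big(1+\frac{o}{T-\ell}\Big)\rho\,\beta .$$

*Proof.* The two displayed inequalities follow from $(T-\ell)\tau\le\beta$. The bounds on $h^*$ follow from its definition and from $\ell\le o$. The algorithm is as follows.

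> Compute a $\rho$-approximate vertex cover $C$ of $G$ for the weights $\omega$. For each $\theta\in[0,\ell]$, compute a $\rho$-approximate vertex cover of $H_\theta$ (part 1) or of $H_\theta^+$ (part 2), and apply Lemma 1. Return the cheapest schedule.

This is possible because $H_\theta$ is an induced subgraph of $G$. For the analysis, let $\theta$ take each value in $[1,\ell]$ with probability $1/o$, and the value 0 with probability $(o-\ell)/o$. The returned schedule costs at most the expected cost of the schedule built for $\theta$.

A cell $i\in C$ belongs to $F_\theta$ with probability at most $(o-\ell+g_i)/o$. Since $o_i\le o$,

$$\mathbb E[b_\theta]\le\sum_{i\in C}\omega_i\big((T-g_i)+(o-\ell+g_i)\big)\le\rho\,(T-\ell+o)\,\tau. \tag{4}$$

It remains to exhibit covers of small expected weight.

*Part 1.* The set $K_\theta$ of cells of $H_\theta$ that belong to $P^\theta$ is a vertex cover of $H_\theta$. A cell $i\in C$ contributes at most $c_ie_i/o\le\omega_ie_i$ to its expected weight. A cell $j\notin C$ contributes exactly $\omega_j\Phi_j$. By Lemma 3, and by Lemma 2 with $h=h^*$, the expected weight of $K_\theta$ is at most $\beta-(T-\ell-h^*)\tau$.

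The computed cover weighs at most $\rho$ times as much as $K_\theta$. Adding (4) gives the bound $\rho(\beta+(o+h^*)\tau)$.

*Part 2.* Call a cell $i\in C$ *early* if $S^*$ treats it at some period $s\le g_i$. Let $K_\theta^+$ consist of:

- the cells of $K_\theta$;
- the early cells of $H_\theta$;
- the vertices $j'$ such that $j\in K_\theta\setminus C$ is not straddling.

We first check that $K_\theta^+$ covers $H_\theta^+$. The edges of $H_\theta$ are covered by $K_\theta$. Consider an edge $ij'$ with $i\notin K_\theta^+$. Since $ij$ is an edge of $H_\theta$, we have $j\in K_\theta$. By (2) and $g_i\le\theta$, there is a period $t$ with

$$\max\{r_i,r_j\}<t\le\min\{g_i,\ \theta-o_j\}.$$

As $i$ is not early, it is old at $t$ in $S^*$. Hence $j\in P^t$. A treatment protecting $j$ at $t$ starts no later than $\ell-o_j$, so all its $o_j$ periods lie in $[1,\ell]$. Thus $j$ is not straddling, and $j'\in K_\theta^+$.

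Next we show that each cell $i$, together with $i'$ if it exists, contributes at most $\omega_ie_i$ to the expected weight of $K_\theta^+$.

- If $i\notin C$ is not straddling, the contribution is $\omega_i\Phi_i\le\omega_ie_i$ by Lemma 3.
- If $i\notin C$ is straddling, or if $i\in C$ is not early, the contribution is at most $c_ie_i/o\le\omega_ie_i$.
- If $i\in C$ is early, it belongs to $H_\theta$ only when $\theta\ge g_i$. It contributes nothing if $g_i>\ell$. Otherwise let $m=\ell-g_i+1\le o$. The treatment of $i$ at a period $s\le g_i$ shows that $e_i\ge\min\{o_i,m\}$. The contribution is at most $\omega_io_im/o\le\omega_i\min\{o_i,m\}\le\omega_ie_i$.

By Lemma 2 with $h=0$, the expected weight of $K_\theta^+$ is at most $\beta-(T-\ell)\tau$. Multiplying by $\rho$ and adding (4) gives $\rho(\beta+o\tau)$. ☐

Combining Propositions 2 and 3, we obtain the following.

**Corollary 1.** *$ZFTS$ with constant treatment costs and $T>\ell$ can be approximated in polynomial time within:*

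1. *$1+\frac{o}{T-\ell}$ on bipartite graphs and on chordal graphs;*
2. *$(1+\varepsilon)\big(1+\frac{o}{T-\ell}\big)$ on planar graphs, for every fixed $\varepsilon>0$.*

For $T\ge ko$ with $k\ge2$, the term $o/(T-\ell)$ is at most $1/(k-1)$. The corresponding term in (1) can reach $2/(k-1)$.

**Remark 1.** A finer analysis of the strategy of (Demange and Tanasescu, 2016) would not give Corollary 1. That strategy treats a cell of $C$ whenever it is old and has an old neighbour.

Take a path $z,x,y$, integers $k,p\ge2$ and $T=k(2p-1)+1$. The cells $z$ and $x$ are initially old, have threshold $2p-1$, and cost $1$ and $2p-1$ respectively. The cell $y$ has initial age 0, threshold $p$ and cost $p+1$. The only optimal cover for $\omega$ is $\{x\}$, and the strategy pays $(k+1)(2p-1)$.

It is also feasible to treat $z$ exactly $k+1$ times, $y$ once at period $p+1$, and $x$ exactly $k-1$ times from period $2p+1$ on. As $p\to\infty$, the quotient of the two costs tends to $(k+1)/(k-\frac12)$, which is also the limit of (1). The ratio of Corollary 1 tends to $(k+\frac12)/(k-\frac12)$.

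## 4 HARDNESS OF APPROXIMATION

Both reductions use cells that can save one treatment by being old during a single well-chosen period.

Fix integers $k,N\ge1$ and $B\ge2kN$, and let $T=k(B+N)+1$. For $u\in[1,N]$, a cell of *type* $u$ has threshold $B+u$ and is initially young for $k(N-u)$ periods. Its *checkpoints* are the periods

$$t(u,m)=T-m(B+u),\qquad m\in[0,k].$$

For $m\in[1,k]$, we also define the window $W_m=[T-mB-kN,\ T-mB-1]$. It consists of $kN$ periods and lies in $[1,T-1]$.

**Lemma 4.**

*(a) A cell of type $u$ that is old at exactly $z$ of its checkpoints is treated at least $k+1-z$ times.*

*(b) For each $m\in[0,k]$, a cell of type $u$ can be treated $k$ times so that it is old only at $t(u,m)$.*

*(c) An interval of $kN$ periods meets at most one window. For $m\ge1$ we have $t(u,m)\in W_m$, and the periods $t(u,m)$ with $u\in[1,N]$, $m\in[1,k]$ are pairwise distinct.*

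*Proof.* The first period at which the cell can be old is $k(N-u)+1=t(u,k)$. A treatment protects at most one checkpoint, which gives (a).

The intervals $[t(u,k),t(u,m)-1]$ and $[t(u,m)+1,T]$ contain $(k-m)(B+u)$ and $m(B+u)$ periods respectively, which gives (b).

Periods in different windows differ by at least $B-kN+1>kN$. Since $1\le mu\le kN$, we have $t(u,m)\in W_m$. For fixed $m\ge1$, distinct types give distinct periods. This proves (c). ☐

### 4.1 Split Graphs

We use two published results.

- There is $\gamma>0$ such that it is NP-hard to distinguish 3-colourable graphs from graphs in which every assignment of three colours leaves at least a fraction $\gamma$ of the edges monochromatic (Petrank, 1994).
- If a two-prover one-round game has value at most $1-\gamma'$, with $\gamma'>0$, then its $n$-fold parallel repetition has value at most $\xi^n$. Here $\xi<1$ depends only on $\gamma'$ and on the numbers of possible answers (Raz, 1998).

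A *test system* has two disjoint sets $X$ and $Y$ of variables, a non-empty label set $\Sigma_v$ for each variable $v$, and tests $u=1,\dots,N$. Test $u$ consists of $x_u\in X$, $y_u\in Y$ and a map $\pi_u:\Sigma_{x_u}\to\Sigma_{y_u}$. A labelling $f$ *passes* it if $\pi_u(f(x_u))=f(y_u)$. The following system and its symmetry are known from (Feige et al., 2002). We recall the argument.

**Lemma 5.** *For every $\eta>0$ there is an integer $M\ge1/\eta$ such that the following cases are NP-hard to distinguish, for systems with $|\Sigma_x|=M$ on $X$ and $|\Sigma_y|\le M$ on $Y$.*

- *Yes: there are labellings $f_1,\dots,f_M$, each passing all tests, such that $\{f_1(x),\dots,f_M(x)\}=\Sigma_x$ for every $x\in X$.*
- *No: every labelling passes at most $\eta N$ tests.*

*Proof.* Start from a graph given by Petrank's theorem. Let $X$ and $Y$ be the sets of $n$-tuples of edges and of vertices. A label of $x\in X$ gives, separately in each coordinate, two different colours to the ends of the edge; thus $M=6^n$. A label of $y\in Y$ gives a colour to each coordinate. There is one test for each $x$ and each choice $y$ of one end in every coordinate. It checks that the colours agree.

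If the graph has a proper 3-colouring, permute its colours independently in each coordinate. This gives the $6^n$ required labellings. In the other case, for $n=1$, each edge that is monochromatic under the labelling of $Y$ fails at least one of its two tests. The value is then at most $1-\gamma/2$, and Raz's theorem gives the claim for a large enough constant $n$. ☐

**Proposition 4.** *For every $0<\varepsilon<1$ there is $k_0$ such that, for every fixed integer $k\ge k_0$, it is NP-hard to approximate $ZFTS$ within $1+(1-\varepsilon)/k$. This holds on split graphs with constant treatment costs, $T=ko+1$ and $\ell\le o/2$, the thresholds being part of the input.*

*Proof.* Choose a positive integer $q$ with $(q-5)/(q+2)>1-\varepsilon$. Apply Lemma 5 with $\eta=q^{-3}$, and let $k_0=M$. For $k\ge M$, put $k'=M\lfloor k/M\rfloor$. Then $k'\le k\le2k'$ and $q\le k'$. Given a system with $N$ tests, take $B=2kN$ and create the following cells.

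- For each variable $v$ and each $\alpha\in\Sigma_v$, there is a *label cell* $(v,\alpha)$. It is initially old and has threshold $kN$. Its cost is the number of tests involving $v$.
- For each test $u$ and each $\alpha\in\Sigma_{x_u}$, there are $k'/M$ *test cells* of type $u$ and cost $q$. They are adjacent to $(x_u,\alpha)$ and $(y_u,\pi_u(\alpha))$.

The $k'N$ test cells form a clique, and there are no other edges. The graph is split. We have $o=B+N$, $T=ko+1$ and $\ell\le kN\le o/2$. The construction is polynomial.

*Yes case.* Extend $f_1,\dots,f_M$ periodically to $f_1,\dots,f_{k'}$. For each $m\in[1,k']$ and each variable $v$, treat $(v,f_m(v))$ at the first period of $W_m$. This protects it during $W_m$, and costs $2N$ in total for each $m$.

For a test $u$, each $\alpha\in\Sigma_{x_u}$ equals $f_m(x_u)$ for exactly $k'/M$ indices $m$. Assign these indices bijectively to the test cells created for $u$ and $\alpha$. By Lemma 4(b), the cell with index $m$ can be treated $k$ times so that it is old only at $t(u,m)$.

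At that period its two label neighbours are protected, since $f_m$ passes test $u$. No other test cell is old then, by Lemma 4(c). The schedule is therefore feasible, and

$$\beta\le k'N(qk+2). \tag{5}$$

*No case.* Consider any feasible schedule. For $m\in[1,k]$, let $\Lambda_m(v)$ be the set of labels $\alpha$ such that $(v,\alpha)$ is protected at some period of $W_m$. Put

$$L_m=\sum_{u=1}^N\big(|\Lambda_m(x_u)|+|\Lambda_m(y_u)|\big).$$

A treatment of a label cell meets at most one window. Hence the label cells cost at least $\sum_mL_m$.

Let $Z_m$ be the set of tests $u$ such that some cell of type $u$ is old at $t(u,m)$. For $u\in Z_m$ there is exactly one such cell, because test cells form a clique. Its label neighbours are protected at that period, so some $\alpha\in\Lambda_m(x_u)$ satisfies $\pi_u(\alpha)\in\Lambda_m(y_u)$.

At most $L_m/q$ tests have $|\Lambda_m(x_u)|+|\Lambda_m(y_u)|>q$. Label each variable $v$ independently and uniformly from $\Lambda_m(v)$, or arbitrarily if this set is empty. Each remaining test of $Z_m$ is passed with probability at least $q^{-2}$. Therefore $|Z_m|\le L_m/q+q^2\eta N$, that is,

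$$q|Z_m|\le L_m+N.$$

At the common checkpoint $t(u,0)=T$, at most one test cell is old. By Lemma 4(a), the total cost is at least

$$q\Big((k+1)k'N-1-\sum_{m=1}^k|Z_m|\Big)+\sum_{m=1}^kL_m\;\ge\; q(k+1)k'N-q-kN\;\ge\;k'N(qk+q-3). \tag{6}$$

The quotient of the bounds (6) and (5) is

$$1+\frac{q-5}{qk+2}\ge1+\frac{q-5}{(q+2)k}>1+\frac{1-\varepsilon}{k}.$$

An algorithm with the stated ratio would thus distinguish the two cases. ☐

**Corollary 2.** *Assume P ≠ NP. Let $R_k$ be the infimum of the constant ratios achievable in polynomial time for $ZFTS$ on chordal graphs with constant treatment costs and $T\ge ko$. Then $k(R_k-1)\to1$ as $k\to\infty$.*

*Proof.* For every $0<\varepsilon<1$ and all large $k$, Proposition 4 and Corollary 1 give $(1-\varepsilon)/k\le R_k-1\le1/(k-1)$. ☐

**Remark 2.** Split graphs satisfy both hypotheses of Proposition 3 with $\rho=1$. The instances above have $h^*=0$ and $T-\ell\ge(k-\frac12)o$. For $k\ge1/\varepsilon$ this gives

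$$\frac{(1-\varepsilon)o}{T-\ell}\le\frac{1-\varepsilon/2}{k}.$$

So, unless P = NP, neither part of Proposition 3 remains true when its error term is multiplied by $1-\varepsilon$.

### 4.2 Planar Graphs

**Proposition 5.** *There is $\delta>0$ such that, for every fixed integer $k\ge1$, it is NP-hard to approximate $ZFTS$ within $1+\delta/k$. This holds with unit costs and $T=ko+1$, on graphs made of triangles sharing a single vertex, the thresholds being part of the input.*

*Proof.* There is $0<\delta<1$ such that MIN VERTEX COVER is NP-hard to approximate within $1+9\delta$ on graphs of maximum degree three (Alimonti and Kann, 2000). Let $Q$ be such a graph on $[1,N]$, with $\mu$ edges and vertex cover number $\nu\ge\mu/3$. We may assume that $Q$ has no isolated vertex and that $\mu\ge3/\delta$. Take $B=4\mu(k+1)\ge2kN$.

Create an initially old cell of threshold 1, called the *hub*. For each edge $uv$ of $Q$, create two new cells of types $u$ and $v$, forming a triangle with the hub. All costs are 1.

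Let $U^*$ be a minimum vertex cover of $Q$. Treat the hub at $T$ and at $t(u,1)$ for each $u\in U^*$. Treat each cell of type $u$ exactly $k$ times, leaving it old only at $t(u,1)$ if $u\in U^*$, and only at $T$ otherwise. By Lemma 4 this is feasible, so $\beta\le2\mu k+\nu+1$.

Conversely, consider a feasible schedule of cost $\lambda$. We may assume $\lambda<B$, since treating every cell except the hub $k+1$ times is feasible and costs $B/2$. A cell other than the hub with fewer than $k$ treatments would be old during more than $B$ periods, each requiring a treatment of the hub. Hence every such cell is treated at least $k$ times.

Let $U$ be the set of vertices $u$ such that some cell of type $u$ is treated more than $k$ times, or the hub is treated at some $t(u,m)$ with $m\ge1$. By Lemma 4(c), $|U|\le\lambda-2\mu k$.

Suppose that an edge $uv$ has no end in $U$. By Lemma 4(a), each of its two cells is old at one of its checkpoints, and the hub must be treated there. Both checkpoints must then be $T$, which contradicts feasibility. So $U$ is a vertex cover of $Q$.

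If $\lambda\le(1+\delta/k)\beta$, then

$$|U|\le\nu+1+\delta(2\mu+\nu+1)\le(1+9\delta)\nu,$$

where we used $\mu\le3\nu$ and $1\le\delta\nu$. ☐

These graphs are outerplanar. Unless P = NP, the asymptotic approximation scheme for planar graphs of (Demange and Tanasescu, 2016) therefore cannot be turned into a polynomial time approximation scheme for all horizons.

## 5 DISCUSSION AND FUTURE DIRECTIONS

The schedules of Proposition 3 remain simple. Each cell of one vertex cover is treated periodically, with a phase fixed by the end of the horizon. All other treatments take place in the first $\max\{1,\ell\}$ periods. The algorithm uses $\ell+1$ vertex cover computations, however long the horizon is. On chordal graphs, no polynomial algorithm has a smaller leading error term unless P = NP.

Three questions remain open.

1. For an arbitrary hereditary class and $\ell>o/2$, we do not know whether the term $h^*\le o/8$ can be removed.
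2. On planar graphs we have determined the order $o/T$ of the error, but not its constant. For bipartite graphs we have no lower bound.
3. Our hardness proofs use many vegetation types. Better ratios may be possible when the number of types is bounded, which is natural in the application.
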